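# Composing without Identifying: A Minimal-Change Theory for Sparse, Noisy Concept Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse concept hierarchies have been proposed as the reason a generative model can depict combinations of concepts it has never seen. Existing guarantees for such hierarchies first identify the latent variables, which takes strong assumptions such as invertibility. We show that identification can be avoided when the modules are noisy.

Consider a hierarchy of $S$ modules, pixels included. Each module has at most $k$ parents and a conditional density of at most $b$ relative to some probability measure, which must be known only for pixels. The graph, depth, latent spaces and mechanisms are otherwise arbitrary and unknown. Our learner predicts the image distribution of a prompt, is shown that distribution, and makes the **minimal change** that matches it. For fixed $b$, $k$ and vocabulary size, its total KL error over **any sequence of prompts** is $O(S\log S)$. Errors in the training distributions are not amplified, and every learner incurs $\Omega(Sb^k\log b)$ in the worst case.

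The learning rule matters. For one hierarchy with $n$ binary concepts and $2^{O(\sqrt n\log n)}$ modules, every training set is fitted exactly by a model on the same graph that fails on **every** unseen prompt. If latent variables also have boundedly many children and pixels take finitely many values, then polynomially many random prompts make every fitting model generalize on average. Polynomially many text-image pairs then suffice for learning. All results are information-theoretic, and our learners are not computationally efficient.

## 1. Introduction

A person who knows many birds and many foods can picture almost any of the birds eating almost any of the foods. Kong et al. [1] explain this ability by a latent hierarchy. High-level concepts share low-level parts, such as a beak, and a mechanism learned for a part carries over to every concept that has it. They argue that modularity and minimal changes make this transfer possible, and that sparser hierarchies compose better.

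Their composition theorem starts from a learned model whose *modules* equal the true ones on the training support. A learner sees only prompts and images, so this premise rests on an identification theorem that requires invertibility, smoothness and sufficient variability. Other guarantees restrict concept interactions to additive, polynomial or known forms [3–6]. This leaves a basic question open:

> *Does a sparse hierarchy make unseen combinations learnable when its mechanisms are arbitrary and its latent variables cannot be identified, and how much data does this take?*

We answer it for **noisy** hierarchies, in which every module has a bounded conditional density. We assume no smoothness, invertibility, pure children or bound on latent dimension.

- **Fan-in governs the number of prompts** (Theorems 3.1 and 3.3). A learner that is shown the image distribution of each prompt can keep its total error below a constant $C$ on every sequence of prompts. For fixed fan-in, density bound and vocabulary size, $C=O(S\log S)$, although there may be exponentially many prompts. For a known graph and fixed fan-in $k$, the dependence $Sb^k$ is optimal up to logarithms.
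- **Fitting is not enough** (Theorem 3.4). A learner that merely fits the training distributions can need superpolynomially many more prompts, even if it knows the graph.
- **Fan-out governs the number of images** (Theorem 3.5). With bounded fan-in, bounded fan-out and finite pixel alphabets, polynomially many text-image pairs suffice.

The first result rests on one observation: after its noise is fixed in a suitable way, a noisy hierarchy acts on all prompts as a network of small lookup tables. Appendix A discusses related work, and Appendix B contains the proofs.

## 2. Noisy Hierarchies and Minimal Changes

Logarithms are natural, spaces are standard Borel, and $\mathrm{TV}$ takes values in $[0,1]$.

**Hierarchical data-generating processes.** A prompt $d=(d_1,\dots,d_n)$ lies in a product $D$ of $n$ vocabularies, each of size at most $K$. A *hierarchy* $\theta$ consists of a directed acyclic graph $\mathcal G$ with $S$ nodes and the equations
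$$z_v:=g_v(\mathrm{Pa}(v),\epsilon_v),$$
where the $g_v$ are measurable and the noises $\epsilon_v$ are independent.

A *top node* has one prompt coordinate as its only parent. There are $S_{\rm top}$ top nodes, and every coordinate is read by at least one. Every other node has at most $k\ge1$ nodes as parents, possibly none. A designated list of nodes, the *pixels*, forms the image $x\in\mathcal X$, and the remaining nodes are latent. We write $P_d$ for the law of $x$ under prompt $d$. This includes the layered process of [1], with pixels counted as nodes.

**Compositional generalization.** The usual definition asks that *every* model matching $P_d$ on the training prompts also match it on unseen prompts [1, 2, 7]. We distinguish this from the requirement that a *specific learner* be accurate on unseen prompts. Section 3.2 shows that the two can be far apart.

**Condition 2.1 (Noisy Modules).** Let $b\ge2$.

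i. [Bounded Density]: For each node $v$ there is a probability measure $\nu_v$ such that, given parent values $u$, the variable $z_v$ has a jointly measurable density $f_v(\cdot\mid u)\le b$ with respect to $\nu_v$.

ii. [Known Pixel Reference]: The learner knows $b$, $k$, and the spaces and measures $\nu_v$ of the pixels.

**Discussion and interpretation.** Part i says that a module leaks at most $\log b$ nats about its parents, in the sense of maximal leakage [8]. It covers:

- any module with at most $b$ states, including deterministic ones;
- any continuous conditional density on compact Euclidean domains, for some $b$;
- any scalar module $m(u)+\sigma\epsilon$ with standard Gaussian $\epsilon$ and measurable $|m|\le R$, for $b\ge1+2R/(\sigma\sqrt{2\pi})$.

Allowing a degenerate value for an absent concept raises $b$ by at most one. Some limit on information is necessary, since otherwise a single real variable can carry the whole prompt to an arbitrary function.

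**The minimal-change learner.** Call an element $a=(a_d)_{d\in D}$ of $\mathcal X^D$ an *album*: it holds one image for each prompt. The learner maintains a distribution $\rho$ over albums. Its prediction for $d$ is the law $\rho[d]$ of $a_d$.

In round $t$, it receives a prompt $d^t$ and predicts $\hat P_t=\rho_{t-1}[d^t]$. It is then given a *target* $\tilde P_t$, which may be $P_{d^t}$ or any estimate of it, and updates
$$\rho_t:=\tilde P_t\otimes\rho_{t-1}(\,\cdot\mid a_{d^t}).\tag{1}$$
That is, it replaces one marginal and keeps the conditional law of all other images. This is Jeffrey's rule [9]. It minimizes $\mathrm{KL}(\rho\,\|\,\rho_{t-1})$ subject to $\rho[d^t]=\tilde P_t$ [10].

The initial state $\rho_0$ is the law of the following random album.

1. Draw a graph. If $\mathcal G$ is known, use it and put $\Gamma=0$. Otherwise give each graph with $S$ nodes probability at least $e^{-\Gamma_S}$, where $\Gamma_S=S\log(4S^{k+1})$, and put $\Gamma=\Gamma_S$. This is possible because there are at most $(2S^{k+1})^S$ topologically numbered graphs with a pixel list.
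2. Give each node a lookup table from tuples of parent labels (from words, for a top node) to labels in $\{1,2,\dots\}$. Draw all entries independently from $\gamma(j)=b^{-1}(1-1/b)^{j-1}$.
3. Give each pixel $v$ an independent i.i.d. palette $c_{v,1},c_{v,2},\ldots\sim\nu_v$.
4. For each prompt, evaluate the tables. A pixel $v$ with label $j$ displays $c_{v,j}$.

The true latent spaces play no part in this construction.

## 3. Composition Guarantees and Their Limits

### 3.1. Fan-In and the Number of Prompts

**Theorem 3.1 (Composition without Identification).** *Assume Condition 2.1, and set*
$$q=b\big(2k\log(bk)+4k+\log K\big),\qquad C=\Gamma+\big(S_{\rm top}K+Sq^k\big)\log(eb).$$
*For every sequence of prompts $d^1,\dots,d^T$ and all targets $\tilde P_1,\dots,\tilde P_T$, the minimal-change learner satisfies*
$$\sum_{t=1}^T\mathrm{KL}(P_{d^t}\|\hat P_t)\;\le\;C+\sum_{t=1}^T\mathrm{KL}(P_{d^t}\|\tilde P_t).\tag{2}$$
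*For a node $v$ with discrete parents, its share $K$ or $q^k$ in $C$ may be replaced by $\big|\bigcup_t\mathrm{supp}(\mathrm{Pa}(v)\mid d^t)\big|$.*

The error concerns the joint law of the whole image. The prompts may be chosen adversarially, and $C$ does not grow with $T$.

**Corollary 3.2 (Few Prompts Suffice).** *Assume Condition 2.1.*

i. [Random Prompts]: *Let each of $d^1,\dots,d^m$ be drawn from a distribution $\mu$, independently of earlier prompts and targets. Suppose $\mathbb E\,\mathrm{KL}(P_{d^t}\|\tilde P_t)\le\delta$ for all $t$. For a fresh $d\sim\mu$, the predictor $\bar P_d=\frac1m\sum_t\rho_{t-1}[d]$ satisfies*
$$\mathbb E\,\mathrm{KL}(P_d\|\bar P_d)\le\delta+C/m.$$

ii. [All Prompts]: *Suppose a teacher keeps presenting any prompt whose current error exceeds $\varepsilon$, together with its exact target. After at most $C/\varepsilon$ rounds, the error is at most $\varepsilon$ on every prompt in $D$.*

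**Proof sketch.** We run each module by rejection sampling and reuse the same proposals for all prompts. A module that receives $N$ distinct inputs then produces only about $b\log N$ distinct outputs. The recursion $N\mapsto(b\log N)^k$ stays bounded, so the hierarchy collapses to small lookup tables at any depth. This gives a law on albums that has the correct marginals and lies within divergence $C$ of $\rho_0$. Each exact update reduces that divergence by precisely the error just made.

**Analogy and support coverage.** A shared module is paid for once, however many concepts use it. A word costs $\log(eb)$ for each top node that reads it, and affects the other modules only through $\log K$. The last sentence of Theorem 3.1 gives an observational form of the support condition of [1]. In a discrete hierarchy, a prompt whose module inputs have all occurred before, possibly under different prompts, adds nothing to the bound.

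**Theorem 3.3 (The Cost of Fan-In).** *Let $b,k\ge2$ and $s\ge1$ be integers, and put $M=sb^k$. There is a graph with fan-in $k$, $K=b$ and $S\le4s+k$ such that the following holds for every learner, even one that knows the graph and receives exact targets.*

i. *For some hierarchy on this graph satisfying Condition 2.1 and some prompt sequence, the expected total KL error is at least $M\log b$.*

ii. *For each $m\ge M$, there are such a hierarchy and a distribution $\mu$ for which the expected test error after $m$ random prompts is at least $M\log b/(8m)$.*

**Composability and sparsity.** For $s\ge k$ we have $M\ge Sb^k/5$. With the graph known, the upper and lower bounds therefore differ by a factor $O_k((\log b)^k)$. This makes precise the claim that sparser graphs compose better: the cost is linear in the number of modules and grows as the $k$-th power of $b$.

### 3.2. Fitting Is Not Enough

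One might expect any sparse model that fits the data to do as well as the minimal-change learner. This is false.

**Theorem 3.4 (Failure of Exact Fits).** *Let $n\ge2$ and $D=\{0,1\}^n$. There is a hierarchy $\theta^*$ satisfying Condition 2.1, with $k=2$, $b=4$ and $S=2^{O(\sqrt n\log n)}$, that has the following property. For every $\Omega\subseteq D$ there is a hierarchy $\theta^\Omega$, with the same graph, state spaces and $b$, such that*
$$P^\Omega_d=P^*_d\quad\text{for all }d\in\Omega,\qquad \mathrm{TV}(P^\Omega_d,P^*_d)=1-2^{-n}\quad\text{for all }d\notin\Omega.$$

**Proof sketch.** A latent variable with many children distributes a short random digest of $\Omega$. A decoding identity from private information retrieval [11, 12] turns the digest into a pixel. This pixel is a fresh coin when $d\in\Omega$ and a function of the other pixels otherwise.

**Implications.** The true hierarchy is fixed before the training set is chosen. Under uniform prompts, the minimal-change learner reaches any constant accuracy after $2^{O(\sqrt n\log n)}$ prompts. An arbitrary exact fit can need $\Omega(2^n)$, which is superpolynomial in $S$. Theorem 3.1 therefore cannot come from an argument that treats all fitting models alike.

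### 3.3. Fan-Out and the Number of Images

Theorem 3.1 reduces composition to estimating the training distributions. That task can itself be hard. A parentless latent variable with $\Delta$ binary pixel children can produce any distribution on $\{0,1\}^\Delta$, and learning such a distribution takes $\Omega(2^\Delta)$ images. Bounding the fan-out removes both this obstacle and that of Theorem 3.4.

Let $\mathcal H$ be the class of hierarchies satisfying Condition 2.1 that have at most $S$ nodes, at most $\Delta$ children per latent node, and at most $A$ values per pixel. Latent spaces remain arbitrary.

**Theorem 3.5 (Learning from Text-Image Pairs).** *For $\varepsilon,\beta\in(0,1)$, set*
$$r=\max\{A,\lceil8Sb^{\Delta+1}/\varepsilon^2\rceil\},\qquad H=\Gamma_S+Sr\max\{K,r^k\}\log(5bS/\varepsilon).$$
*Let $\theta\in\mathcal H$. Draw $m\ge2(3H+\log(3/\beta))/\varepsilon^2$ independent prompts from any $\mu$, with one image each. With probability at least $1-\beta$, both statements hold.*

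i. [Every Fit Generalizes]: *Every $\theta'\in\mathcal H$ satisfies*
$$\mathbb E_{d\sim\mu}\mathrm{TV}(P_d,P'_d)\le\frac1m\sum_t\mathrm{TV}(P_{d^t},P'_{d^t})+3\varepsilon.$$

ii. [Finite Samples]: *An estimator $\hat Q$ that uses only the $m$ pairs satisfies $\mathbb E_{d\sim\mu}\mathrm{TV}(P_d,\hat Q_d)\le5\varepsilon$.*

**Proof sketch.** We hide each latent value in a list of $r$ candidates. Together, the lists reveal at most $Sb^{\Delta+1}/r$ nats about the text-image pair. Conditioning on them barely changes its law and leaves a model with $r$ states per latent variable.

**Corollary 3.6 (End-to-End Guarantee).** *Fix $b,k,\Delta$ and let $\theta\in\mathcal H$. Given $\lceil C/\varepsilon\rceil$ random prompts from $\mu$, with $\mathrm{poly}(S,K,A,1/\varepsilon)$ images each, the averaged minimal-change learner attains expected KL error at most $2\varepsilon$ on a fresh prompt from $\mu$.*

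## 4. Conclusion and Limitations

Sparse, noisy hierarchies support compositional generalization without identification. Fan-in controls how many prompts are needed, and fan-out controls how many images are needed. When fan-out is large, generalization depends on the learning rule, and minimal change is a rule that succeeds.

**Limitations.** Our learners are not efficient, and the class contains all Boolean circuits. Condition 2.1 excludes noise-free continuous modules, and the bounds are weak for dense decoders. For large $k$, a factor exponential in $k\log k$ separates our upper and lower bounds. Finally, we give no guarantee for a particular prompt withheld in advance. None is possible in this class, because a conjunction of $n$ binary concepts uses $O(n)$ nodes and affects exactly one prompt.

# Appendix

## A. Related Work

**Compositional generalization.** The model and the conjectured role of sparsity come from [1]. There, minimal change describes the data, whereas here it is also a learning rule. The follow-up [2] treats discrete selection hierarchies and again composes modules after identifying them. Other guarantees assume additive decoders [3], polynomial interactions [4], a known composition function [5] or additive energies [6]. Yi et al. [7] characterize extrapolation when the mixing is injective up to a shared noise channel. Our theorems need none of these assumptions. In exchange, they require noise and bound cumulative or average error.

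**Statistics of hierarchical models.** Known rates for deep compositions rely on smoothness [13, 14], finite-state trees [15] or bounded capacity of each layer's function class [16]. The last of these also uses noise to control composition. Our modules range over all measurable mechanisms with bounded density, and with continuous pixels the class is not even totally bounded in total variation. Exact bounds on the number of latent states [17] are exponential in the number of observed variables. Lemma B.2 gives an approximate bound that is linear in $S$ under bounded density and fan-out.

**Techniques.** Rejection sampling with shared proposals is standard in correlated sampling and channel simulation [18, 19]. Mixtures of lookup tables are the response-function models of [20]. The potential argument is Csiszár's [10], used as in multiplicative-weights methods [21]. To our knowledge, the depth-independent bound of Lemma B.1 and its use for composition are new.

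That a regularized learner can succeed where arbitrary fits fail is known in stochastic convex optimization [22]. Our example adapts the polynomials of [23] and the decoding identity of [11, 12]. Lemma B.2 applies a soft-covering argument [24] to the estimator of [25], and the final selection step is that of [26].

## B. Proofs for Theoretical Results

### B.1. Proof for Theorem 3.1 and Corollary 3.2

Let $E=\{d^1,\dots,d^T\}$. The update (1) commutes with restricting albums to $E$, so we regard every $\rho_t$ as a law on $\mathcal X^E$.

**Lemma B.1 (Collapse to Lookup Tables).** *There is a law $\rho^*$ on $\mathcal X^E$ with $\rho^*[d]=P_d$ for all $d\in E$ and $\mathrm{KL}(\rho^*\|\rho_0)\le C$. The same holds with the refined constant of Theorem 3.1.*

*Proof.* **Step 1: a common coupling.** Independently for each node $v$, draw i.i.d. pairs $(Z_{v,j},U_{v,j})\sim\nu_v\otimes\mathrm{Unif}[0,1]$ for $j\ge1$. For an input $u$, let
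$$J_v(u)=\min\{j:\ bU_{v,j}\le f_v(Z_{v,j}\mid u)\}.$$
Each proposal is accepted with probability $1/b$. Hence, for fixed $u$, the index $J_v(u)$ has law $\gamma$, and $Z_{v,J_v(u)}$ has density $f_v(\cdot\mid u)$.

For each $d\in E$, define in topological order
$$z_v(d)=Z_{v,J_v(u_v(d))},$$
where $u_v(d)$ is the tuple of parent values under $d$. The inputs $(u_v(d))_{d\in E}$ are independent of the proposals at $v$. So for each $d$ this reproduces the hierarchy. Let $\rho^*$ be the law of the resulting album; then $\rho^*[d]=P_d$.

Let $N_v$ and $M_v$ be the numbers of distinct inputs $u_v(d)$ and distinct outputs $z_v(d)$ as $d$ ranges over $E$.

**Step 2: the tables stay small.** We prove $\mathbb EM_v^k\le q^k$ by induction in topological order.

A top node has $N_v\le K$. Any other node has $N_v\le\prod_{p\in\mathrm{Pa}(v)}M_p$, so Hölder's inequality and the induction hypothesis give $\mathbb EN_v\le q^k$. Put $\Lambda=\max\{K,q^k\}$.

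We have $M_v\le\max_dJ_v(u_v(d))$. Conditioning on the inputs and taking a union bound gives, for $s\ge1$,
$$\Pr(M_v>s)\le\mathbb EN_v\,(1-1/b)^{\lfloor s\rfloor}\le\Lambda e^{-(s-1)/b}.$$
Thus $M_v$ is stochastically dominated by $1+b\log\Lambda+bY$, where $Y$ is a standard exponential variable. It follows that
$$(\mathbb EM_v^k)^{1/k}\le1+b\log\Lambda+b(k!)^{1/k}\le b(\log\Lambda+2k).$$

If $\Lambda=K$, this is at most $q$ by definition. If $\Lambda=q^k$, put $y=q/(bk)$, so that $y\ge2\log(bk)+4$. Since $\log y\le y/2$,
$$b(\log\Lambda+2k)=bk\big(\log(bk)+2+\log y\big)\le bky=q.$$
This completes the induction.

For a node with discrete parents, we also have $N_v\le|\bigcup_t\mathrm{supp}(\mathrm{Pa}(v)\mid d^t)|$ almost surely.

**Step 3: comparison with the initial state.** Define the labels
$$L_v(d)=\min\{j:Z_{v,j}=z_v(d)\}\le J_v(u_v(d)).$$
Two prompts give $v$ the same label exactly when they give it the same value. The array $L=(L_v(d))$ therefore prescribes, consistently, $N_v$ entries of a lookup table at each node $v$.

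Let $\rho_{\mathcal G}$ be the initial law built on the true graph. Its random tables produce the array $L$ with probability
$$w(L)=\prod_v\ \prod_{\text{distinct inputs of }v}\gamma(\text{prescribed label}).$$
Since $\gamma$ is decreasing, $-\log\gamma(L_v(d))\le-\log\gamma(J_v(u_v(d)))$. Given the inputs of $v$, the right side has mean
$$\log b+(b-1)\log\tfrac b{b-1}\le\log(eb).$$
Hence $\mathbb E[-\log w(L)]\le\log(eb)\sum_v\mathbb EN_v$.

Let $c$ collect the sequences $(Z_{v,j})_j$ of the pixel nodes. Its law $\lambda$ is the law of the palettes. In the construction of $\rho_{\mathcal G}$, palettes and labels have joint law $\lambda\otimes w$. In both constructions, the album is the same function of palettes and labels. Since $L$ takes countably many values, data processing gives
$$\mathrm{KL}(\rho^*\|\rho_{\mathcal G})\le\mathbb E\log\frac{\Pr(L\mid c)}{w(L)}\le\log(eb)\sum_v\mathbb EN_v.$$

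Finally, $\rho_0\ge e^{-\Gamma}\rho_{\mathcal G}$, so replacing $\rho_{\mathcal G}$ by $\rho_0$ adds at most $\Gamma$. Step 2 now gives both constants. ∎

*Proof of Theorem 3.1.* We may assume that the right side of (2) is finite. Put $\Phi_t=\mathrm{KL}(\rho^*\|\rho_t)$.

The laws $\rho_{t-1}$ and $\rho_t$ have the same conditional kernel given $a_{d^t}$. The chain rule therefore gives, with one and the same $R_t\ge0$,
$$\Phi_{t-1}=\mathrm{KL}(P_{d^t}\|\hat P_t)+R_t,\qquad\Phi_t=\mathrm{KL}(P_{d^t}\|\tilde P_t)+R_t.$$
By induction from $\Phi_0\le C$, all these terms are finite. Subtracting, summing over $t$ and using $\Phi_T\ge0$ proves (2). ∎

*Proof of Corollary 3.2.* For part i, convexity of KL and the independence of $d^t$ from $\rho_{t-1}$ give
$$\mathbb E\,\mathrm{KL}(P_d\|\bar P_d)\le\frac1m\sum_t\mathbb E\,\mathrm{KL}(P_{d^t}\|\hat P_t).$$
Now take expectations in (2). For part ii, each round adds more than $\varepsilon$ to a sum that never exceeds $C$. ∎

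### B.2. Proof for Theorem 3.3

The prompt consists of an address $\alpha\in\mathbb Z_b^k$ and selectors $\sigma\in\{0,1\}^s$. Each coordinate is copied by a top node. For tables $T_i:\mathbb Z_b^k\to\mathbb Z_b$, the single pixel is
$$x=\sum_{i=1}^s\sigma_iT_i(\alpha)\pmod b.$$
This takes $k+s$ top nodes, $s$ table nodes, $s$ products and $s-1$ sums. Every node has at most $b$ values, so Condition 2.1 holds with uniform reference measures.

Draw all $M$ table entries independently and uniformly. The $M$ prompts with exactly one active selector each reveal a different entry. On such a prompt, if it has not been seen, any prediction $\hat P$ has expected error $\mathbb E[-\log\hat P(x)]\ge\log b$. Presenting all $M$ prompts gives the bound in part i on average over the tables.

For part ii, give mass $1/(2m)$ to each of $M-1$ of these prompts and the remaining mass to the last. Each of the former is unseen with probability $(1-\frac1{2m})^m\ge\frac12$. The expected test error is therefore at least
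$$\frac{(M-1)\log b}{4m}\ge\frac{M\log b}{8m}.$$
In both parts, some choice of tables attains at least the average. ∎

### B.3. Proof for Theorem 3.4

**Step 1: two low-degree polynomials.** For $p\in\{2,3\}$, let $s_p$ be the least power of $p$ exceeding $\sqrt n$. Then $s_p\le3\sqrt n$ and $s_2s_3>n$. Let $u_d$ be the vector of all multilinear monomials in $d$ of degree less than $3\sqrt n$. Its length is $h=2^{O(\sqrt n\log n)}$.

Write $\delta(d,e)=\sum_i(d_i+e_i-2d_ie_i)$ for the Hamming distance. By Lucas's theorem,
$$\binom{\delta+s_p-1}{s_p-1}\equiv\mathbf 1[s_p\mid\delta]\pmod p.$$
The left side has degree less than $s_p$ in each of $d$ and $e$. It is integer-valued on the cube, so its multilinear expansion has integer coefficients. Hence there are matrices $B_p$ over $\mathbb F_p$ with
$$u_d^\top B_2u_e=\mathbf 1[s_2\mid\delta(d,e)],\qquad u_d^\top B_3u_e=1-\mathbf 1[s_3\mid\delta(d,e)].$$

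**Step 2: the hierarchy.** Let $\mathbb F_4=\{0,1,\omega,\omega^2\}$, and let $\mathrm{Tr}(y)=y+y^2\in\mathbb F_2$. The map $\mathrm{Tr}$ is additive, and $\mathrm{Tr}(\omega^{-t})=t$ for $t\in\{0,1\}$.

Take two parentless nodes, $w$ uniform on $\mathbb F_3^h$ and $t$ uniform on $\{0,1\}$. The children of $w$ are its $h$ coordinates and the $h$ coordinates of
$$\psi_\Omega(w)=\sum_{e\in\Omega}\omega^{\,w^\top B_3u_e}\,B_2u_e\in\mathbb F_4^h.$$
From these nodes, $t$ and top nodes copying the $d_i$, compute the pixels
$$\xi=w-tu_d\in\mathbb F_3^h,\qquad y=\mathrm{Tr}\Big(\omega^{-t-\xi^\top B_3u_d}\;u_d^\top\psi_\Omega(w)\Big).$$

This takes $O(h^2)$ nodes, each with at most two parents and four values. The node $w$ has density one with respect to its own law. So Condition 2.1 holds with $b=4$. The graph and state spaces do not depend on $\Omega$.

**Step 3: the image law.** Substituting $w=\xi+tu_d$ gives
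$$u_d^\top\psi_\Omega(w)=\sum_{e\in\Omega:\ s_2\mid\delta(d,e)}\omega^{\,\xi^\top B_3u_e+t\,u_d^\top B_3u_e}.$$
For $e=d$ we have $u_d^\top B_3u_e=0$. Every other term has $0<\delta(d,e)<s_2s_3$ and $s_2\mid\delta(d,e)$. Therefore $s_3\nmid\delta(d,e)$, and $u_d^\top B_3u_e=1$.

After multiplication by $\omega^{-t-\xi^\top B_3u_d}$, the term $e=d$ becomes $\omega^{-t}$, and the other terms no longer involve $t$. Hence, for some function $g_{d,\Omega}$,
$$y=g_{d,\Omega}(\xi)+t\cdot\mathbf 1[d\in\Omega].$$

The vector $\xi$ is uniform and independent of $t$. If $d\in\Omega$, the pair $(\xi,y)$ is therefore uniform on $\mathbb F_3^h\times\mathbb F_2$. Otherwise it is uniform on half of that set.

Let $\theta^\Omega$ consist of $n$ independent copies of this construction, and let $\theta^*=\theta^D$. Then $P_d^*$ is uniform for every $d$. The law $P_d^\Omega$ is uniform for $d\in\Omega$, and is uniform on a fraction $2^{-n}$ of the images otherwise. ∎

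### B.4. Proof for Theorem 3.5 and Corollary 3.6

For conditional laws $P$ and $Q$, write $\mathrm{TV}_\mu(P,Q)=\mathbb E_{d\sim\mu}\mathrm{TV}(P_d,Q_d)$. Let $\nu$ be the product of the pixel reference measures.

**Lemma B.2 (Finite Approximation).** *There is a set $\mathcal N$ of at most $e^H$ conditional laws such that, for every $\theta\in\mathcal H$ and every $\mu$, some $Q\in\mathcal N$ has $\mathrm{TV}_\mu(P,Q)\le\varepsilon$.*

*Proof.* Put $\tau=\varepsilon/(4S)$. Choose a graph with at most $S$ nodes, and give each latent node the states $1,\dots,r$. For each node, choose a table $\phi_v$ indexed by the states of $v$ and its parents. Its entries are multiples of $\tau$ in $(0,b+\tau]$. Define
$$Q_d(x)\propto\nu(x)\sum_{\text{latent states}}\ \prod_v\phi_v.$$
Let $\mathcal N$ contain all such $Q$. There are at most $e^{\Gamma_S}$ graphs, $Sr\max\{K,r^k\}$ entries and $5bS/\varepsilon$ values per entry. So $|\mathcal N|\le e^H$.

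**Step 1: hiding the latent values.** Draw $d\sim\mu$ and run $\theta$. For each latent $v$, independently form a list $Z_v=(Z_{v,1},\dots,Z_{v,r})$. It has $z_v$ at a uniformly random position and independent draws from $\nu_v$ elsewhere.

Let $\lambda=\bigotimes_{v\text{ latent}}\nu_v^{\otimes r}$. With respect to $\mu\otimes\nu\otimes\lambda$, the triple $(d,x,Z)$ has density
$$F(d,x,Z)=\operatorname*{avg}_{(j_v)}\ \prod_vf_v,$$
where each latent $v$ is set to $Z_{v,j_v}$. The lists have density $W(Z)=\int F\,\mathrm d\mu\,\mathrm d\nu$.

Let $\mathbb P$ be the law of $(d,x)$. Its conditional law given $Z$ is $\mathbb P_Z=(F/W)\,(\mu\otimes\nu)$.

**Step 2: the lists reveal little.** For a latent $v$, let $Y_v$ consist of $d$ and the values of all other nodes. The pair $(d,x)$ and the other lists are generated from $Y_v$ and independent randomness. The chain rule and data processing give
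$$I(d,x;Z)\le\sum_{v\text{ latent}}I(Y_v;Z_v).$$

Let $\pi_y$ be the density of $z_v$ given $Y_v=y$. Given $y$, the list $Z_v$ has density $\frac1r\sum_j\pi_y(Z_{v,j})$ with respect to $\nu_v^{\otimes r}$. Mutual information is at most the mean KL divergence to this fixed measure, and KL is at most $\chi^2$. Therefore
$$I(Y_v;Z_v)\le\frac1r\,\mathbb E\int\pi_{Y_v}^2\,\mathrm d\nu_v=\frac1r\,\mathbb E\,\pi_{Y_v}(z_v).$$

Let $g(y)$ be the product of all factors $f_u$ other than those of $v$ and its children. It does not involve $z_v$. Integrating in reverse topological order shows that it is a probability density in $y$.

The joint density of $(z_v,Y_v)$ is at most $b^{\Delta+1}g(y)$. Integrating against the reference measures,
$$\mathbb E\,\pi_{Y_v}(z_v)\le b^{\Delta+1}\iint g(y)\,\pi_y(z)=b^{\Delta+1}.$$
Thus $I(d,x;Z)\le Sb^{\Delta+1}/r\le\varepsilon^2/8$. Pinsker's and Jensen's inequalities give $\mathbb E\,\mathrm{TV}(\mathbb P_Z,\mathbb P)\le\varepsilon/4$.

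**Step 3: rounding.** Replace each value of $f_v$ by the least multiple of $\tau$ strictly above it. This defines $F'\ge F$, and corresponding $W'$ and $\mathbb P'_Z$. Since $\mathbb P'_Z\ge(W/W')\mathbb P_Z$,
$$\mathrm{TV}(\mathbb P_Z,\mathbb P'_Z)\le1-W/W'\le\log(W'/W).$$

Each factor $f_v+\tau$ integrates to $1+\tau$ in its own variable. Hence $\mathbb E[W'/W]\le\int W'\,\mathrm d\lambda\le(1+\tau)^S$. By Jensen's inequality, $\mathbb E\,\mathrm{TV}(\mathbb P_Z,\mathbb P'_Z)\le S\tau=\varepsilon/4$.

Some $Z$ therefore satisfies $\mathrm{TV}(\mathbb P,\mathbb P'_Z)\le\varepsilon/2$. Write $\mathbb P'_Z=\mu'\otimes Q$, where $Q\in\mathcal N$ by construction. Then
$$\mathrm{TV}_\mu(P,Q)\le\mathrm{TV}(\mathbb P,\mathbb P'_Z)+\mathrm{TV}(\mu',\mu)\le\varepsilon.\qquad∎$$

*Proof of Theorem 3.5.* Let $\hat\mu$ be the empirical law of the prompts. For each ordered pair $Q,Q'\in\mathcal N$, consider the set $B=\{(d,x):Q_d(x)>Q'_d(x)\}$, with sections $B_d$. For $R\in\mathcal N$, put
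$$e(R,B)=\frac1m\sum_t\big(\mathbf 1_B(d^t,x^t)-R_{d^t}(B_{d^t})\big).$$
Its mean is $(\mu\otimes P)(B)-(\mu\otimes R)(B)$.

By Hoeffding's inequality and a union bound, the following both hold outside an event of probability at most $3e^{3H-m\varepsilon^2/2}\le\beta$:

- $\mathrm{TV}_\mu(P,Q)\le\mathrm{TV}_{\hat\mu}(P,Q)+\varepsilon$ for all $Q\in\mathcal N$;
- every $e(R,B)$ is within $\varepsilon$ of its mean.

For part i, apply Lemma B.2 to $\theta'$ and $(\mu+\hat\mu)/2$. This gives $Q\in\mathcal N$ with $\mathrm{TV}_\mu(P',Q)+\mathrm{TV}_{\hat\mu}(P',Q)\le2\varepsilon$. By the triangle inequality,
$$\mathrm{TV}_\mu(P,P')\le\mathrm{TV}_{\hat\mu}(P,Q)+\varepsilon+\mathrm{TV}_\mu(Q,P')\le\mathrm{TV}_{\hat\mu}(P,P')+3\varepsilon.$$

For part ii, let $\hat Q$ minimize $\max_B|e(R,B)|$ over $R\in\mathcal N$. Choose $Q^*\in\mathcal N$ with $\mathrm{TV}_\mu(P,Q^*)\le\varepsilon$. The objective is at most $2\varepsilon$ at $Q^*$, and hence at $\hat Q$.

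So $\mu\otimes\hat Q$ and $\mu\otimes P$ differ by at most $3\varepsilon$ on every set $B$. Taking the set defined by $(\hat Q,Q^*)$ gives $\mathrm{TV}_\mu(\hat Q,Q^*)\le4\varepsilon$. Therefore $\mathrm{TV}_\mu(P,\hat Q)\le5\varepsilon$. ∎

*Proof of Corollary 3.6.* For each training prompt $d$, apply Theorem 3.5(ii) with a point mass for $\mu$, and with accuracy and failure probability both equal to $\alpha$. This gives an estimate with $\mathbb E\,\mathrm{TV}(P_d,\hat Q_d)\le6\alpha$. Use the target $\tilde P=(1-\alpha)\hat Q_d+\alpha\,\mathrm{Unif}(\mathcal X)$.

For laws $P$ and $R$ on a finite set, with $R$ positive,
$$\mathrm{KL}(P\|R)\le\sum_{P>R}\Big[(P-R)\log\frac PR+R\log\frac PR\Big]\le\mathrm{TV}(P,R)\Big(1+\log\max\frac PR\Big).$$
Since $|\mathcal X|\le A^S$, it follows that
$$\mathbb E\,\mathrm{KL}(P_d\|\tilde P)\le7\alpha\big(1+S\log A+\log(1/\alpha)\big).$$
This is at most $\varepsilon$ for some $\alpha$ with $1/\alpha=\mathrm{poly}(S,A,1/\varepsilon)$. Corollary 3.2(i), with $\delta=\varepsilon$ and $m=\lceil C/\varepsilon\rceil$, completes the proof. ∎
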